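\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Wb{\mathbf{W}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\MM{\mathbb{M}}
\def\QQ{\mathbb{Q}}
\def\CC{{\cal C}}
\def\GG{{\cal G}}
\def\dd{{\rm d}}
\def\sgn{{\rm sgn}}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}

\title{On Asymptotically Distribution Free Tests at Subexponentially Small
Levels for Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar mean reverting diffusion, with known diffusion coefficient bounded
away from zero, is observed on $[0,T]$. The basic hypothesis is that its trend
belongs to a smooth identifiable parametric family. We transform the square root
of the empirical density on a fixed bounded interval which carries more than
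half of the invariant mass. The transformation is randomized only on an initial
subinterval, which may be discarded. Up to an exponentially small remainder, we
find the density of the transformed process with respect to the Wiener measure
with error $O(1/T)$. It follows that every Borel critical region of Wiener
measure $\varepsilon\ge e^{-cT}$ has level $\varepsilon$ up to a relative error
$O(\sqrt{\ln(e/\varepsilon)/T})$. For symmetric regions, such as those of
Cram\'er-von Mises and Kolmogorov-Smirnov, the relative error is
$O(\ln(e/\varepsilon)/T)$. The tests are thus asymptotically distribution free at
all levels $e^{-o(T)}$. For the known Cram\'er-von Mises type test this property
fails once $\ln(1/\varepsilon)\gg T^{1/3}$, even for a simple hypothesis.
\end{abstract}

\section{Introduction}

A goodness of fit (GoF) test is convenient when its threshold can be read from
one table, whatever the model. In this work we study how small the level of such
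a test may be when the observations come from an ergodic diffusion process and
the basic hypothesis is parametric.

We begin with i.i.d. observations. Under a simple continuous hypothesis the law
of the Cram\'er-von Mises statistic does not depend on the model, and it differs
from its limit by $O(1/n)$ \cite{BG}. The logarithmic asymptotics of its tail is
also known \cite{IL}. When a parameter is estimated, even the limit depends on
the model \cite{Dar}. The transformation of Khmaladze \cite{Kh81} turns the
limit process into a Wiener process $w$, and so gives {\it asymptotically
distribution free} (ADF) tests. The threshold $c_\varepsilon$ of the
Cram\'er-von Mises test is then defined by
$$
\Pb\Big(\int_0^1w(t)^2\,\dd t>c_\varepsilon\Big)=\varepsilon .
$$

Now let the observations be a trajectory of the ergodic process
\begin{equation}
\label{sde}
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T,
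\end{equation}
with known $\sigma$. For a simple hypothesis $S=S_0$, with invariant distribution
function $F$, an ADF test compares with $c_\varepsilon$ the statistic
\begin{equation}
\label{old}
\tilde\delta_T=\int_{-\infty}^{\infty}\Big[\frac1{\sqrt T}\int_0^T
\frac{\1_{\{X_t<x\}}}{\sigma(X_t)}\,\big(\dd X_t-S_0(X_t)\,\dd t\big)\Big]^2\dd F(x)
\end{equation}
(see \cite{Kut13}, and \cite{NN} for the Kolmogorov-Smirnov version). Our
starting point is the work of Kleptsyna and Kutoyants \cite{KK} on the hypothesis
$$
{\cal H}_0:\qquad S(x)=S(\vartheta,x),\qquad \vartheta\in\Theta\subset\RR^d .
$$
They apply a transformation of Khmaladze's type to the empirical density
$\hat f_T(x)=\Lambda_T(x)/(T\sigma(x)^2)$, where $\Lambda_T$ is the local time.
Other ADF constructions for stochastic processes are given in \cite{Kut14} and
\cite{CKL}, and multiscale tests for the trend in \cite{BR}.

These tests are calibrated by weak convergence, which controls the {\it
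difference} between the true level and $\varepsilon$. The asymptotic equivalence
with white noise \cite{DR} gives additive errors too. If many trajectories are
tested at once, or a small $p$-value is reported, then
$\varepsilon=\varepsilon_T\to0$ and one needs the stronger property
\begin{equation}
\label{goal}
\varepsilon_T^{-1}\,\Pb_\vartheta\big({\cal H}_0\mbox{ is rejected}\big)\longrightarrow1 .
\end{equation}
Proposition \ref{P1} below shows that for the statistic \eqref{old} this ratio is
unbounded once levels with $\ln(1/\varepsilon_T)\gg T^{1/3}$ are allowed.

Our aim is a transformation for which \eqref{goal} holds under the parametric
hypothesis, for {\it all} critical regions and {\it all} levels $e^{-o(T)}$. On a
fixed interval $[\alpha,\beta]$ we put
\begin{equation}
\label{V}
V_T(x)=\sqrt{\Lambda_T(x)}-\sqrt{\Lambda_T(\alpha)}
-\int_\alpha^x\frac{S(\vartheta_T(y),y)}{\sigma(y)^2}\sqrt{\Lambda_T(y)}\;\dd y .
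\end{equation}
For $y\ge\gamma$, where $\gamma\in(\alpha,\beta]$ is fixed, $\vartheta_T(y)$ is an
estimator of maximum likelihood type computed from the local time on
$[\alpha,y]$. For $y<\gamma$ it is one random draw from a posterior law. We assume
that $\sigma$ is bounded away from zero, that the trend is mean reverting, smooth
and identifiable on $[\alpha,\gamma]$, and that $[\alpha,\beta]$ has invariant mass
greater than $1/2$.

Theorem \ref{T1} states that, up to a remainder $O(e^{-cT})$, the law of $V_T$ has
the density $D(w/\sqrt T)+O(1/T)$ with respect to the Wiener measure, where $D$ is
smooth and $D(0)=1$. Theorem \ref{T2} deduces \eqref{goal}, with rates. At a
fixed level it gives the error $O(1/T)$ for every symmetric critical region. We
know of no earlier result of either kind for a martingale transformation with
estimated parameters. Theorem \ref{T3} shows that $V_T$ preserves the information
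distance, measured on $[\alpha,\beta]$, between an alternative and ${\cal H}_0$.

Several ingredients are borrowed. The Gaussian nature of the square root of local
time comes from the Ray-Knight theorems \cite{RY}, \cite{EKMRS}. Running
estimators appear in the recursive residuals of \cite{BDE} and underlie
\cite{Kh81}. Randomization of an estimator goes back to Durbin \cite{Dur}, and
Johnson \cite{Joh} used a posterior draw in a GoF statistic. Passing to a mixture
of alternatives in order to compute a small probability is a device of sequential
analysis \cite{YP}.

\section{Assumptions and Preliminaries}

The set $\Theta$ is open and bounded. We fix $\alpha<\gamma\le\beta$ and write
$$
I=[\alpha,\beta],\qquad b_\theta(x)=b(\theta,x)=\frac{S(\theta,x)}{\sigma(x)^2}.
$$
A dot denotes differentiation in $\theta$, a prime differentiation in $x$, and $*$
transposition. The space $\CC$ of continuous functions on $I$ has the uniform norm
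$\|\cdot\|$. Its subspace $\CC_0$ consists of the functions vanishing at $\alpha$,
and $\Wb$ is the Wiener measure on $\CC_0$.

\medskip
${\cal A}.$ {\it The function $\sigma$ is continuous and $\inf_x\sigma(x)>0$. The
function $S$ is Borel, is bounded on $\Theta\times[-n,n]$ for every $n$, and}
$$
\limsup_{|x|\to\infty}\ \sup_{\theta\in\Theta}\ \sgn(x)\,b(\theta,x)<0 .
$$

Under this condition the equation has a unique weak solution, which is positive
recurrent (see \cite{Kut04}). Its invariant density is
$$
f(\vartheta,x)=\frac{p(\vartheta,x)}{\sigma(x)^2},\qquad
p(\vartheta,x)=\frac1{G(\vartheta)}\exp\Big\{2\int_0^xb(\vartheta,y)\,\dd y\Big\},
$$
where $G(\vartheta)$ is the normalizing constant. As in \cite{KK}, $X_0$ has the
invariant law. The regularity conditions concern the interval $I$.

\medskip
${\cal R}.$
\begin{itemize}
\item {\it The functions $b$, $b'$ and their derivatives in $\theta$ up to order
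four exist and are continuous on $\Theta_1\times I$, where $\Theta_1$ is an open set
containing $\bar\Theta$.}
\item {\it For some $c>0$ and all $\theta_1,\theta_2\in\bar\Theta$,}
$$
\int_\alpha^\gamma\big(b_{\theta_1}-b_{\theta_2}\big)^2\dd x\ge c\,|\theta_1-\theta_2|^2 .
$$
\item {\it We have} $\ \inf_{\theta\in\Theta}\int_If(\theta,x)\,\dd x>1/2$.
\end{itemize}

By ${\cal A}$, the last requirement holds for all sufficiently large intervals. A
simple hypothesis is included as the case $d=0$, and then only the last
requirement is needed.

From now on the true value $\vartheta$ lies in a compact set $\KK\subset\Theta$, and
we omit it in $f$ and $p$. The positive constants $c,C$ may change from line to
line. They, and the constants in $O(\cdot)$, do not depend on $T$ or on
$\vartheta\in\KK$. In the proofs $T$ is large. Condition ${\cal A}$ gives
$c\le p\le C$ on $I$ and, for some $\lambda_0>0$,
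\begin{equation}
\label{decay}
p(y)\le C\,p(x)\,e^{-2\lambda_0|y-x|}\qquad
\mbox{if}\quad\alpha\le x\le y\quad\mbox{or}\quad y\le x\le\beta .
\end{equation}
By ${\cal R}$, the information matrix
$$
N(x)=\int_\alpha^x\dot b_\vartheta\,\dot b_\vartheta^*\;p\;\dd y
$$
is uniformly positive definite for $x\in[\gamma,\beta]$.

We next recall the structure of the local time, which is jointly continuous. Put
$$
L_t(x)=\frac{\Lambda_t(x)}{p(x)},\qquad
\xi_t=\big(\sqrt{L_t(x)},\ x\in I\big),\qquad
\tau_s^y=\inf\{t:L_t(y)>s\}.
$$
The occupation measure of $X$ on $[0,t]$ is $L_t(x)f(x)\,\dd x$. In the scale
$\int\dd x/p$ the process $X$ is a time changed Wiener process with local time $L$.
The two Ray-Knight theorems and the additivity of squared Bessel processes
\cite[Ch.~XI]{RY} therefore give the following statement.

\medskip
(RK) {\it Let $X_0=x_0$ and $s>0$, and measure the distance from $y$ by
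$|\int_y^x\dd t/p(t)|$. On each side of $y$ the process
$x\mapsto L_{\tau_s^y}(x)^{1/2}$ is a Bessel process started at $\sqrt s$. Its
dimension is $2$ between $y$ and $x_0$, and $0$ elsewhere. The two sides are
independent.}
\medskip

If $X_0=y$, then $s\mapsto\tau_s^y$ is a subordinator. It has mean $s$, because a
squared Bessel process of dimension $0$ is a martingale. For $X_0=\beta$, let
$\Gamma_+(s)$ be the time spent above $\beta$ before $\tau_s^\beta$. This is a
subordinator without drift. Its L\'evy measure $\Pi_+$ is the intensity of the
durations of the excursions above $\beta$. With
$\bar\Pi_+(\zeta)=\Pi_+(\zeta,\infty)$ we have
$$
\Ex\,\Gamma_+(1)=\int_0^\infty\bar\Pi_+(\zeta)\,\dd\zeta=m_+,\qquad
m_+=\int_\beta^\infty f\,\dd x .
$$
Define $\Gamma_-,\Pi_-,m_-$ in the same way below $\alpha$, with $\Gamma_-$
independent of $\Gamma_+$, and let $m_0=\int_If\,\dd x$. Finally, let $H$ be the
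entrance time of $X$ into $I$.

\begin{lemma}
\label{L1}
Under ${\cal A}$ there is $q>0$ such that $\Ex\,e^{qH}\le C$ and
$\Ex\,e^{q\Gamma_\pm(1)}\le C$. For each $\eta\in(0,1)$ there are $c,C$ such that
$$
\Pb_\vartheta\Big(\sup_{T\le t\le T+1}\big\|T^{-1/2}\xi_t-1\big\|\ge\eta\Big)\le Ce^{-cT}.
$$
\end{lemma}
{\bf Proof.} For $y\in\{\alpha,\beta\}$ define a function $R$ by $R(y)=1$ and
$$
pR'(x)=\int_x^\infty e^{\lambda_0|t|}p\,\dd t\quad(x>y),\qquad
pR'(x)=-\int_{-\infty}^xe^{\lambda_0|t|}p\,\dd t\quad(x<y).
$$
By \eqref{decay}, $1\le R(x)\le Ce^{\lambda_0|x|}$ and $\Ex R(X_0)\le C$. Away from $y$
the generator applied to $R$ equals
$(pR')'/(2f)=-\sigma^2e^{\lambda_0|x|}/2\le-qR$ for some $q>0$. By the It\^o-Tanaka
formula, $e^{qt-CL_t(y)}R(X_t)$ is a supermartingale. Hence
$$
\Ex\big(e^{q\tau_s^y}\,|\,X_0\big)\le R(X_0)\,e^{Cs},
$$
which gives the moment bounds.

Put $s_\pm=T(1\pm\eta/4)$. By Chernoff's bound, $\tau^\alpha_{s_-}\le T$ and
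$\tau^\alpha_{s_+}\ge T+1$ outside an event of probability $Ce^{-cT}$. Then $\xi_t$ lies
between its values at these two times. By (RK), these values are Bessel processes
started at $\sqrt{s_\pm}$ and run for the bounded time $\int_I\dd x/p$. Their drift
is $O(T^{-1/2})$ until they have moved by $\eta\sqrt T/2$, so such a move has
probability at most $Ce^{-cT}$. \hfill$\square$

\medskip
The next lemma compares $\xi_t$ with a Gaussian process. Let $\MM$ be the
$\sigma$-finite law on $\CC$ of
\begin{equation}
\label{M}
\xi(x)=\kappa+\int_\alpha^xp^{-1/2}\,\dd B,
\end{equation}
where $(\kappa,B)$ has the ``distribution'' $\dd\kappa\otimes\Wb$. Introduce the
probability measures
\begin{align*}
\mu(\dd y)&=\1_I(y)f(y)\,\dd y+m_-\delta_\alpha(\dd y)+m_+\delta_\beta(\dd y),\\
\nu(\dd y,\dd\zeta)&=\1_I(y)f(y)\,\dd y\,\delta_0(\dd\zeta)
+\delta_\alpha(\dd y)\,\bar\Pi_-(\zeta)\,\dd\zeta
+\delta_\beta(\dd y)\,\bar\Pi_+(\zeta)\,\dd\zeta,
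\end{align*}
and, for $\xi\in\CC$, the random variable
$$
\Sigma(\xi)=\int_I\xi^2f\,\dd x+\Gamma_-\big(\xi(\alpha)^2\big)+\Gamma_+\big(\xi(\beta)^2\big),
\qquad\Ex\,\Sigma(\xi)=\int\xi^2\,\dd\mu .
$$
Let $(y_0,\zeta_0)$ have the law of $(X_H,H)$ and let $(y_1,\zeta_1)$ have the law
$\nu$. We take these pairs independent of each other and of $\Gamma_\pm$. Both
$y_0$ and $y_1$ have the law $\mu$, and $\Ex(\zeta_0+\zeta_1)\le C$ by Lemma
\ref{L1}.

\begin{lemma}
\label{L2}
Let ${\cal A}$ hold. Let $g\ge0$ and $\Phi\ge0$ be Borel functions, with $\Phi(\xi)=0$
unless $\min_I\xi\ge\sqrt T/2$. Then, uniformly in $g$ and $\Phi$,
\begin{align*}
&\int_0^\infty g(t)\,\Ex_\vartheta\Phi(\xi_t)\,\dd t\\
&\qquad=\big(1+O(T^{-1})\big)\int\Phi(\xi)\,
\Ex\Big[\frac{2\,\xi(y_0)\,\xi(y_1)}{\sqrt{\xi(\alpha)\xi(\beta)}}\;
g\big(\Sigma(\xi)+\zeta_0+\zeta_1\big)\Big]\MM(\dd\xi).
\end{align*}
\end{lemma}
{\bf Proof.} Suppose first that $X_0=x_0\in I$. For the times at which $X_t\in I$ we
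use the occupation formula. During an excursion out of $I$ the function $\xi_t$
is constant, and there we use the compensation formula of excursion theory
\cite[Ch.~XII]{RY}. Together they give
$$
\int_0^\infty g(t)\,\Ex\,\Phi(\xi_t)\,\dd t=\int\nu(\dd y,\dd\zeta)\int_0^\infty
\Ex\big[\Phi(\xi_{\tau_s^y})\,g(\tau_s^y+\zeta)\big]\dd s .
$$
By (RK) and the Markov property in $x$, the time $\tau_s^y=\int L_{\tau_s^y}f\,\dd x$
has, given $\xi_{\tau_s^y}=\xi$, the law of $\Sigma(\xi)$.

On positive paths $\varrho$, the law of a Bessel process of dimension $n$ on $[0,t]$
has the density
$$
\Big(\frac{\varrho_t}{\varrho_0}\Big)^{(n-1)/2}
\exp\Big\{-\frac{(n-1)(n-3)}8\int_0^t\varrho^{-2}\Big\}
$$
with respect to the law of the Wiener process with the same starting point. We
multiply these densities over the intervals into which $x_0$ and $y$ cut $I$. The
powers give $\xi(x_0)/\sqrt{\xi(\alpha)\xi(\beta)}$, and the exponentials are
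$1+O(1/T)$. Further, $\dd s=2\xi(y)\,\dd\xi(y)$, and under $\MM$ the value $\xi(y)$ has
the Lebesgue distribution independently of the increments of $\xi$. This proves
the formula with $y_0=x_0$ and $\zeta_0=0$. The strong Markov property at $H$ gives
the general case. \hfill$\square$

\medskip
Before we turn to the parametric hypothesis, let us see why the statistic
\eqref{old} has to be changed.

\begin{proposition}
\label{P1}
Let a simple hypothesis satisfy ${\cal A}$, and let $k_T/T^{1/3}\to\infty$. Then
under this hypothesis
$$
\varkappa_T\equiv\sup_{e^{-k_T}\le\varepsilon<1}\
\varepsilon^{-1}\,\Pb\big(\tilde\delta_T>c_\varepsilon\big)\longrightarrow\infty .
$$
\end{proposition}
{\bf Proof.} We may assume that $k_T=o(T)$. Put $\phi=\sqrt2\cos(\pi F/2)$ and
$Z=T^{-1/2}\int_0^T\phi(X_t)\,\dd W_t$. Projection on $\sqrt2\sin(\pi F/2)$ in
$L_2(\dd F)$ gives $\tilde\delta_T\ge4Z^2/\pi^2$.

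Let $\lambda=\sqrt{k_T}/8$ and $a=\lambda/\sqrt T$. The diffusion with trend
$S_0-a\sigma\phi$ has an invariant density $f_a$ proportional to
$f\exp\{-2a\int_0^x\phi/\sigma\}$. Here $\int_0^x\phi/\sigma$ is strictly increasing and
grows at most linearly, while $\phi^2$ is strictly decreasing. Their covariance
under $f$ is negative, so $\int\phi^2f_a\ge1+ca$ for small $a$. Changing the
measure to the stationary law of this diffusion and using Jensen's inequality, we
get
\begin{equation}
\label{mgf}
\ln\Ex\,e^{-\lambda Z}\ge\frac{\lambda^2}2\int\phi^2f_a-\int f_a\ln\frac{f_a}f
\ge\frac{\lambda^2}2+\frac{c\lambda^3}{\sqrt T}-C .
\end{equation}

On the other hand, $\frac{\pi^2}4\int_0^1w^2=\chi_1^2+Q$, where
$Q=\sum_{j\ge2}\chi_j^2/(2j-1)^2$ and the $\chi_j$ are independent ${\cal N}(0,1)$. Since
$\Ex\,e^{Q/2}(1+\sqrt Q)<\infty$, conditioning on $Q$ yields
$$
\Pb(|\chi_1|>x)\le\Pb(\chi_1^2+Q>x^2)\le C(1+x)^{-1}e^{-x^2/2}.
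$$
For $x\le\sqrt{k_T}$ the left side exceeds $e^{-k_T}$, and therefore
$\Pb(|Z|>x)\le C\varkappa_T(1+x)^{-1}e^{-x^2/2}$. For larger $x$ we use
$\Pb(|Z|>x)\le2e^{-x^2/4}$, which holds because $\phi^2\le2$. Integration gives
$\Ex\,e^{\lambda|Z|}\le C+C\varkappa_Te^{\lambda^2/2}$. As $\lambda^3/\sqrt T\to\infty$, the
comparison with \eqref{mgf} proves the claim. \hfill$\square$

\section{Main Result}

We first complete the definition \eqref{V}. Introduce the contrast
\begin{equation}
\label{ell}
\ell_T(\theta,x)=\frac12\Big[b_\theta\Lambda_T\Big]_\alpha^x
-\frac12\int_\alpha^x\big(b_\theta'+b_\theta^2\big)\Lambda_T\,\dd y .
\end{equation}
By the It\^o-Tanaka formula it differs by a bounded term from
$$
\int_0^T\1_{\{\alpha<X_t<x\}}\Big[b_\theta(X_t)\,\dd X_t
-\frac12\,b_\theta(X_t)^2\sigma(X_t)^2\,\dd t\Big],
$$
the part of the log-likelihood which comes from the observations in $(\alpha,x)$.
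It is also a score matching contrast in the sense of \cite{Hyv}.

For $x\ge\gamma$, let $\vartheta_T(x)$ be the maximizer of $\ell_T(\cdot,x)$ on
$\bar\Theta$ (the lexicographically smallest one if there are several). For
$x<\gamma$, let $\vartheta_T(x)=\tilde\vartheta_T$, where $\tilde\vartheta_T$ is drawn from
the density on $\Theta$ proportional to $e^{\ell_T(\theta,\gamma)}$. The increments of
$V_T$ on $[\gamma,\beta]$ do not involve this randomization.

\begin{theorem}
\label{T1}
Let the conditions ${\cal A}$ and ${\cal R}$ hold, and let $\KK\subset\Theta$ be compact.
There are $\rho,c,C>0$ and functions $D_\vartheta$, $\vartheta\in\KK$, on the ball
$\{v\in\CC_0:\|v\|<\rho\}$ with the following properties. Each $D_\vartheta$ has two
Fr\'echet derivatives bounded by $C$, and $D_\vartheta(0)=1$. For all $T\ge1$,
$\vartheta\in\KK$ and Borel sets $A\subset\CC_0$,
\begin{equation}
\label{main}
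\bigg|\Pb_\vartheta(V_T\in A)-\int_{A\cap\{\|w\|<\rho\sqrt T\}}
D_\vartheta\Big(\frac w{\sqrt T}\Big)\Wb(\dd w)\bigg|\le\frac CT\,\Wb(A)+Ce^{-cT}.
\end{equation}
\end{theorem}
{\bf Proof.} There are five steps. In Step 1 we describe the data by $V_T$ and $d+1$
further real coordinates. In Step 2 we find their law in these coordinates. In
Steps 3 and 4 we integrate out the $d+1$ coordinates. Up to that point the
observation time is averaged over $[T,T+1]$, and Step 5 removes the averaging.

We shall use Laplace's method in the following form. If a function $\chi$ and a
symmetric matrix $Q\ge cI_d$ are bounded together with two derivatives on a ball
$|k|<\rho$, then
\begin{equation}
\label{lap}
\Big(\frac T{2\pi}\Big)^{d/2}\int_{|k|<\rho}\chi(k)\,e^{-\frac T2k^*Q(k)k}\,\dd k
=\frac{\chi(0)}{\sqrt{\det Q(0)}}+O(T^{-1}).
\end{equation}
The term of order $T^{-1/2}$ is absent because it is odd in $k$.

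\medskip
{\it Step 1. Local coordinates.} For $z\in\CC$, let $l(\theta,x,z)$ be the expression
\eqref{ell} with $pz^2$ in place of $\Lambda_T$. Let $\hat\theta(x,z)$, $x\ge\gamma$, be its
maximizer, and let $\pi_T(\theta,z)$ be the probability density on $\Theta$
proportional to $e^{Tl(\theta,\gamma,z)}$. Given $\theta$ and $z$, put
$\hat b(x)=b(\theta,x)$ for $x<\gamma$ and $\hat b(x)=b(\hat\theta(x,z),x)$ for $x\ge\gamma$,
and define
$$
v(\theta,z)(x)=\Big[\sqrt p\,z\Big]_\alpha^x-\int_\alpha^x\hat b\,\sqrt p\,z\,\dd y .
$$
For any $t$, with $z=\xi_t/\sqrt T$, the variable $\tilde\vartheta_t$ has the conditional
density $\pi_T(\cdot,z)$, and $V_t=\sqrt T\,v(\tilde\vartheta_t,z)$.

Since $p'=2b_\vartheta p$, integration by parts gives, for $x\ge\gamma$,
\begin{equation}
\label{KL}
l(\vartheta,x,1)-l(\theta,x,1)=\frac12\int_\alpha^x(b_\theta-b_\vartheta)^2p\,\dd y
\ge c\,|\theta-\vartheta|^2 .
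\end{equation}
For $z$ near $1$, the function $l(\cdot,x,z)$ and its four derivatives differ from
those of $l(\cdot,x,1)$ by $O(\|z-1\|)$. Hence there is $\eta_0\in(0,1/2)$ such that,
for $\|z-1\|\le\eta_0$, the maximizer is unique and interior,
$\hat\theta(x,z)=\vartheta+O(\|z-1\|)$, and
\begin{equation}
\label{conc}
l(\hat\theta,x,z)-l(\theta,x,z)\ge c\,|\theta-\hat\theta|^2\quad\mbox{on }\bar\Theta,\qquad
J(x,z)\equiv-\ddot l(\hat\theta,x,z)\ge cI_d .
\end{equation}
Note that $J(x,1)=N(x)$. By the implicit function theorem applied to $\dot l=0$, the
map $z\mapsto\hat\theta(\cdot,z)$ has three bounded continuous derivatives in the uniform
norm. So has the map $v$. Moreover, $\hat\theta(x,z)$ depends only on the values of $z$
on $[\alpha,x]$.

Consider the map $\Psi(\theta,z)=(v,\theta,r)$, where $v=v(\theta,z)$ and $r=z(\alpha)$. To
invert its derivative at $(\vartheta,1)$ we must solve for the increment $k$ of $z$ an
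equation
$$
\sqrt{p(x)}\,k(x)=k_0(x)+\int_\alpha^x({\cal T}k)(y)\,\dd y,\qquad
|({\cal T}k)(y)|\le C\sup_{[\alpha,y]}|k|,
$$
with given $k_0$ and linear ${\cal T}$. Picard iteration gives a unique solution, with
$\|k\|\le C\|k_0\|$. Thus $\Psi$ is a $C^3$ diffeomorphism near $(\vartheta,1)$. The size
of the neighborhood and the bounds on the derivatives of the inverse are uniform
in $\vartheta\in\KK$.

For $v=0$ the inverse is explicit:
\begin{equation}
\label{zero}
z(x)=r\exp\Big\{\int_\alpha^x(b_\theta-b_\vartheta)\,\dd y\Big\},\qquad
\hat\theta(x,z)\equiv\theta .
\end{equation}
Indeed, $pz^2$ is then proportional to $p(\theta,\cdot)$, and \eqref{KL} applies with
$\theta$ as the true value. Put $u=\hat\theta(\beta,z)$. By \eqref{zero}, $u=\theta$ when
$v=0$. Hence the derivative of $(v,\theta,r)\mapsto(v,u,r)$ at $(0,\vartheta,1)$ is
triangular with identity diagonal, and $(v,u,r)$ are also $C^3$ local coordinates.

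From now on $\theta$ and $z$ are regarded as functions of $(v,u,r)$. For small
$0<\rho\le\eta$, let $\GG$ be the set of the pairs $(\theta,z)$ which correspond to the box
\begin{equation}
\label{box}
\|v\|<\rho,\qquad|u-\vartheta|<\rho,\qquad|r-1|\le\eta .
\end{equation}
By \eqref{zero}, on this box
\begin{equation}
\label{vel}
z=1+O(\eta),\qquad\partial_rz=1+O(\eta),\qquad\partial_u\theta=I_d+O(\eta),
\end{equation}
with constants independent of $\eta$. In particular $\|z-1\|<\eta_0$ for small $\eta$.
The value of $\eta$ is fixed in Step 3.

The function $M=\int z^2\dd\mu$ satisfies $\partial_rM=2+O(\eta)\ge1$ and
$M(0,\vartheta,r)=r^2$. We take $\rho$ so small that the equation $M=1$ has a root
$\bar r=\bar r(v,u)$ with $|\bar r-1|\le\eta/2$. This root is a $C^3$ function of $(v,u)$.

We need two more facts about $\GG$. First, it contains a ball of fixed radius
around $(\vartheta,1)$. So Lemma \ref{L1} and \eqref{conc} give
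\begin{equation}
\label{bad}
\Pb_\vartheta\big((\tilde\vartheta_t,\xi_t/\sqrt T)\notin\GG\big)\le Ce^{-cT},\qquad T\le t\le T+1 .
\end{equation}
Second, no pair outside $\GG$ is mapped into $\Psi(\GG)$. Indeed, let
$(\theta,z)\in\GG$ and $\Psi(\theta,\tilde z)=\Psi(\theta,z)$. As long as $|\tilde z-1|$ has not
exceeded $\eta_0$, we have
$|\hat\theta(x,\tilde z)-\hat\theta(x,z)|\le C\sup_{[\alpha,x]}|\tilde z-z|$, and Gronwall's lemma
gives $\tilde z=z$. Hence $|\tilde z-1|$ never reaches $\eta_0$, and $\tilde z=z$ on $I$.

\medskip
{\it Step 2. Change of measure.} Write $z=\xi/\sqrt T$ and $Y=\sqrt p\,\xi$. Under $\MM$
we have $\dd Y=b_\vartheta Y\dd x+\dd B$. For fixed $\theta$ define $\QQ_\theta$ by
$$
\ln\frac{\dd\QQ_\theta}{\dd\MM}=\int_I(\hat b-b_\vartheta)Y\,\dd Y
-\frac12\int_I(\hat b^2-b_\vartheta^2)Y^2\,\dd x .
$$
The process $\hat b$ is bounded and adapted in $x$, and $Y$ is Gaussian given $\kappa$.
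So Novikov's condition holds on short intervals. By Girsanov's theorem, under
$\QQ_\theta$ the pair $(\kappa,\sqrt T\,v(\theta,z))$ has the distribution
$\dd\kappa\otimes\Wb$. Here $\kappa=\sqrt T\,r$.

We compute this density on the set $\|z-1\|<\eta_0$. For a constant parameter, It\^o's
formula gives
\begin{equation}
\label{ito1}
\int_\alpha^x\Big(b_\theta Y\,\dd Y-\frac12b_\theta^2Y^2\dd y\Big)
=Tl(\theta,x,z)-\frac12\int_\alpha^xb_\theta\,\dd y .
\end{equation}
On $[\gamma,\beta]$ we have $Tl(\hat\theta(x,z),x,z)=\Xi(x,Y(x)^2)$, where
$$
\Xi(x,s)=\frac12\max_{\theta\in\bar\Theta}\Big\{b_\theta(x)\,s-b_\theta(\alpha)Y(\alpha)^2
-\int_\alpha^x(b_\theta'+b_\theta^2)Y^2\dd y\Big\}.
$$
This random field is adapted. Until $|z-1|$ reaches $\eta_0$, it is of class $C^{1,2}$
near the curve $s=Y(x)^2$, by \eqref{conc}. On that curve
$$
\partial_x\Xi=-\frac12\hat b^2Y^2,\qquad\partial_s\Xi=\frac12\hat b,\qquad
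\partial_s^2\Xi=\frac1{4T}\,\dot b^*J^{-1}\dot b,
$$
where $\dot b$ is taken at $\hat\theta(x,z)$. We have $\dd Y^2=2Y\dd Y+\dd x$ and
$\dd\langle Y^2\rangle=4Y^2\dd x$. It\^o's formula therefore gives
\begin{align}
\int_\gamma^\beta\Big(\hat bY\,\dd Y-\frac12\hat b^2Y^2\dd x\Big)
&=Tl(u,\beta,z)-Tl(\hat\theta(\gamma,z),\gamma,z)\nonumber\\
&\quad-\frac12\int_\gamma^\beta\big(\hat b+\dot b^*J^{-1}\dot b\;pz^2\big)\dd x .
\label{ito2}
\end{align}
Further, by \eqref{conc} and \eqref{lap},
$$
\pi_T(\theta,z)=\big(1+O(T^{-1})\big)\Big(\frac T{2\pi}\Big)^{d/2}\sqrt{\det J(\gamma,z)}\;
e^{T[l(\theta,\gamma,z)-l(\hat\theta(\gamma,z),\gamma,z)]}.
$$

Now divide $\pi_T$ by $\dd\QQ_\theta/\dd\MM$ and use \eqref{ito1} and \eqref{ito2}. The
terms of order $T$ at the point $\gamma$ cancel exactly. On $\GG$ we obtain
\begin{equation}
\label{change}
\pi_T(\theta,z)\,\MM(\dd\xi)=\big(1+O(T^{-1})\big)\Big(\frac T{2\pi}\Big)^{d/2}\omega\;
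e^{-\frac T2(u-\vartheta)^*Q(u-\vartheta)}\;\QQ_\theta(\dd\xi),
\end{equation}
where
\begin{align*}
\omega&=\sqrt{\det J(\gamma,z)}\;\exp\Big\{\frac12\int_\gamma^\beta\dot b^*J^{-1}\dot b\;pz^2\dd x
+\frac12\int_I(\hat b-b_\vartheta)\,\dd x\Big\},\\
Q&=-2\int_0^1(1-s)\;\ddot l\big(u+s(\vartheta-u),\beta,z\big)\,\dd s .
\end{align*}
Here the quadratic form comes from Taylor's formula for
$l(u,\beta,z)-l(\vartheta,\beta,z)$ at the maximizer $u$.

The functions $\omega$ and $Q$ do not depend on $T$ and have two bounded derivatives in
$(v,u,r)$. For small $\eta$ we have $Q\ge cI_d$, and $Q=J(\beta,z)$ when $u=\vartheta$.
Since $(\ln\det N)'=\dot b_\vartheta^*N^{-1}\dot b_\vartheta\,p$, we also have
\begin{equation}
\label{omega}
\omega=\sqrt{\det N(\beta)}\qquad\mbox{at}\quad(\theta,z)=(\vartheta,1).
\end{equation}

\medskip
{\it Step 3. Integration in $r$.} Fix $v$ and $u$ as in \eqref{box}. In this step a prime
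denotes differentiation in $r$. Let $g$ be a continuous probability density with
support in $[T,T+1]$. Put $\Sigma_r=\Sigma(\sqrt T\,z(v,u,r))$ and, for $a\ge0$,
$$
U_a(\psi)=T\int_{1-\eta}^{1+\eta}\psi(r)\;\Ex\,g(\Sigma_r+a)\,\dd r .
$$

\begin{lemma}
\label{L3}
If $\eta$ is small enough, then for all $\psi\in C^2[1-\eta,1+\eta]$ and $a\ge0$,
$$
\Big|U_a(\psi)-\frac{\psi(\bar r)}{M'(\bar r)}\Big|\le\frac{C(1+a)}T\,\|\psi\|_{C^2},
$$
where $C$ does not depend on $g$, $v$ or $u$.
\end{lemma}
{\bf Proof.} Put $n_0=\int_Iz^2f\,\dd x$, $n_-=z(\alpha)^2$ and $n_+=z(\beta)^2$. Then
$$
\Sigma_r=Tn_0+\Gamma_-(Tn_-)+\Gamma_+(Tn_+),\qquad M=n_0+m_-n_-+m_+n_+ .
$$
By \eqref{vel}, $n_0'=2m_0+O(\eta)$ and $n_\pm'=2+O(\eta)$. So $\Sigma_r$ is an increasing
process with independent increments, with mean $TM(r)$ and variance at most $CT$.

Let $T_*$ be an independent random variable with density $g$. Let $r_*$ be the first
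$r$ with $\Sigma_r+a\ge T_*$, and put $r_*=1+\eta$ if there is none. Let $\Omega_0$ be the
event $\{\Sigma_{1-\eta}+a<T_*\le\Sigma_{1+\eta}+a\}$. We differentiate
$\Pb(T_*\le\Sigma_r+a)$ in $r$, using the generators of $\Gamma_\pm$, and integrate the
result against $\psi$. This gives the identity
\begin{equation}
\label{ren}
U_a(n_0'\psi)+\sum_\pm\int_0^\infty U_{a+\zeta}(n_\pm'\psi)\,\bar\Pi_\pm(\zeta)\,\dd\zeta
=\Ex\big[\psi(r_*);\Omega_0\big].
\end{equation}
Taking $\psi=1$, we see that $U_a(1)\le C$ for all $a$.

We claim that
\begin{equation}
\label{wald}
\big|\Ex[\psi(r_*);\Omega_0]-\psi(\bar r)\big|\le\frac{C(1+a)}T\,\|\psi\|_{C^2}.
\end{equation}
This is obvious for $a>\eta T/4$. For smaller $a$, Chernoff's bound gives
$\Pb(\Omega_0^c)\le Ce^{-cT}$, because $M(1-\eta)\le1-\eta/2$ and $M(1+\eta)\ge1+\eta/2$. On
$\Omega_0$ we have $|\Sigma_{r_*}-T|\le1+a+\Delta$, where $\Delta$ is the jump of $\Sigma$ at
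$r_*$. By the compensation formula,
$$
\Ex[\Delta;\Omega_0]=\sum_\pm\int_0^\infty\zeta\int_0^\zeta U_{a+s}(n_\pm')\,\dd s\;\Pi_\pm(\dd\zeta)
\le C\sum_\pm\int_0^\infty\zeta^2\,\Pi_\pm(\dd\zeta)\le C .
$$
Hence $\Ex|\Sigma_{r_*}-T|\le C(1+a)$. Write
$$
M(r_*)-1=e_1-e_2,\qquad e_1=\frac{\Sigma_{r_*}-T}T,\qquad e_2=\frac{\Sigma_{r_*}-TM(r_*)}T .
$$
By optional stopping, $\Ex\,e_2=0$ and $\Ex\,e_2^2\le C/T$. Since $M$ is bounded,
$(M(r_*)-1)^2\le C|e_1|+e_2^2$. Thus the first two moments of $M(r_*)-1$ are
$O((1+a)/T)$. Taylor's formula for $\psi\circ M^{-1}$ at the point $1$ gives
\eqref{wald}.

It remains to solve \eqref{ren}. Put ${\cal E}_a(\psi)=U_a(\psi)-\psi(\bar r)/M'(\bar r)$.
Apply \eqref{ren} and \eqref{wald} to $\psi/n_0'$, and use
$M'=n_0'+m_-n_-'+m_+n_+'$. We get
$$
\Big|{\cal E}_a(\psi)+\sum_\pm\int_0^\infty{\cal E}_{a+\zeta}\Big(\frac{n_\pm'}{n_0'}\psi\Big)
\bar\Pi_\pm(\zeta)\,\dd\zeta\Big|\le\frac{C(1+a)}T\,\|\psi\|_{C^2}.
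$$
For $\lambda\in(0,1)$ the norm
$|\psi|_\lambda=\sup|\psi|+\lambda\sup|\psi'|+\frac{\lambda^2}2\sup|\psi''|$ is
submultiplicative, and $1+\lambda(a+\zeta)\le(1+\lambda a)(1+\lambda\zeta)$. Let ${\cal E}$ be
the supremum of $|{\cal E}_a(\psi)|/((1+\lambda a)|\psi|_\lambda)$ over $a$ and $\psi\ne0$. It
is finite, and
$$
{\cal E}\le\frac{C_\lambda}T+{\cal E}\sum_\pm\Big|\frac{n_\pm'}{n_0'}\Big|_\lambda
\int_0^\infty(1+\lambda\zeta)\,\bar\Pi_\pm(\zeta)\,\dd\zeta .
$$
The last sum equals $(1-m_0)/m_0+O(\eta+\lambda)$, with a constant independent of $\eta$
and $\lambda$. Since $\inf_\vartheta m_0>1/2$, we can fix $\eta$ and $\lambda$ so that the sum is
at most $1-c$. Then ${\cal E}\le C/T$. \hfill$\square$

\medskip
{\it Step 4. Integration in $u$.} Let $\varphi:\CC_0\to[0,1]$ be continuous. Apply Lemma
\ref{L2} to
$$
\Phi(\xi)=\int_\Theta\varphi\big(\sqrt T\,v(\theta,z)\big)\,\1_\GG(\theta,z)\,\pi_T(\theta,z)\,\dd\theta,
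\qquad z=\xi/\sqrt T,
$$
and substitute \eqref{change}. By the last fact in Step 1, the event
$(\theta,z)\in\GG$ is the event $(v,\theta,r)\in\Psi(\GG)$. So the integral with respect to
$\dd\theta\,\QQ_\theta(\dd\xi)$ becomes an integral with respect to
$\dd\theta\,\sqrt T\dd r\,\Wb(\dd w)$, where $v=w/\sqrt T$. For fixed $v$ we change the
variables from $(\theta,r)$ to $(u,r)$. The weight in Lemma \ref{L2} supplies a second
factor $\sqrt T$. Taking \eqref{bad} into account, we find
\begin{align}
\int g(t)\,\Ex_\vartheta\varphi(V_t)\,\dd t
&=\big(1+O(T^{-1})\big)\int_{\|w\|<\rho\sqrt T}\varphi(w)\,
D_{T}\Big(\frac w{\sqrt T}\Big)\Wb(\dd w)\nonumber\\
&\quad+O(e^{-cT}),
\label{avg}
\end{align}
where
\begin{align*}
D_{T}(v)&=\Big(\frac T{2\pi}\Big)^{d/2}\int_{|u-\vartheta|<\rho}
\Ex\,U_{\zeta_0+\zeta_1}(\psi_{v,u})\,\dd u,\\
\psi_{v,u}(r)&=\frac{2\,z(y_0)\,z(y_1)}{\sqrt{z(\alpha)z(\beta)}}\;\omega\,\det(\partial_u\theta)\;
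e^{-\frac T2(u-\vartheta)^*Q(u-\vartheta)} .
\end{align*}
The expectation is over $(y_0,\zeta_0,y_1,\zeta_1)$. We have
$$
\|\psi_{v,u}\|_{C^2}\le C\big(1+T|u-\vartheta|^2\big)^2e^{-cT|u-\vartheta|^2},
$$
and the integral of this bound in $u$ is $O(T^{-d/2})$. By Lemma \ref{L3}, replacing
$U_{\zeta_0+\zeta_1}(\psi_{v,u})$ with $\psi_{v,u}(\bar r)/\partial_rM$ changes $D_T$ by $O(1/T)$.
The remaining integral in $u$ has the form \eqref{lap}. Hence
$D_T(v)=D_\vartheta(v)+O(1/T)$, uniformly in $g$ and $\|v\|<\rho$, where
\begin{equation}
\label{D}
D_\vartheta(v)=\frac{2\big(\int z\,\dd\mu\big)^2}{\sqrt{z(\alpha)z(\beta)}\;\partial_rM}\cdot
\frac{\omega\,\det(\partial_u\theta)}{\sqrt{\det J(\beta,z)}}\;
\bigg|_{u=\vartheta,\ r=\bar r(v,\vartheta)} .
\end{equation}
This function is bounded together with two derivatives. For $v=0$ we have $z=1$,
$\partial_rM=2$ and $\partial_u\theta=I_d$. So \eqref{omega} gives $D_\vartheta(0)=1$.

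\medskip
{\it Step 5. Fixed observation time.} The process $t\mapsto\xi_t$ is continuous in $\CC$.
The conditional expectation of $\varphi(V_t)$ given $\xi_t$ is a function of
$z=\xi_t/\sqrt T$ which does not depend on $t$ and is continuous for $\|z-1\|<\eta_0$.
By Lemma \ref{L1},
$$
\limsup_{t\downarrow T}\big|\Ex_\vartheta\varphi(V_t)-\Ex_\vartheta\varphi(V_T)\big|\le Ce^{-cT}.
$$
The constants in \eqref{avg} do not depend on $g$ or $\varphi$, so we may let the support
of $g$ shrink to the point $T$. This proves \eqref{main} with $\varphi$ in place of the
indicator of $A$. Finally, we approximate this indicator by such functions $\varphi$
in $L_1$ of the sum of $\Wb$ and the law of $V_T$. Theorem \ref{T1} is proved.
\hfill$\square$

\medskip
For a simple hypothesis the coordinates of Step 1 are linear,
$z=r+\int_\alpha^{\,\cdot}p^{-1/2}\dd v$, and Step 2 is not needed. The constants then depend
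on the trend only through the bounds in ${\cal A}$ and the lower bound for $m_0$.

We now define the tests. Introduce the statistics
$$
\delta_T=\frac1{(\beta-\alpha)^2}\int_\alpha^\beta V_T(x)^2\,\dd x,\qquad
\bar\delta_T=\frac1{(\beta-\gamma)^2}\int_\gamma^\beta\big(V_T(x)-V_T(\gamma)\big)^2\dd x .
$$
The second one is defined for $\gamma<\beta$ and is not randomized. The next theorem is
our main statistical result.

\begin{theorem}
\label{T2}
Let the conditions ${\cal A}$ and ${\cal R}$ hold, and let $\KK\subset\Theta$ be compact.
There are $c,C>0$ such that for all $T\ge1$, $\vartheta\in\KK$ and Borel sets
$A\subset\CC_0$ with $\varepsilon=\Wb(A)\ge e^{-cT}$,
\begin{equation}
\label{r1}
\Big|\frac{\Pb_\vartheta(V_T\in A)}\varepsilon-1\Big|\le C\sqrt{\frac{\ln(e/\varepsilon)}T}.
\end{equation}
If moreover $A=-A$, then
\begin{equation}
\label{r2}
\Big|\frac{\Pb_\vartheta(V_T\in A)}\varepsilon-1\Big|\le C\,\frac{\ln(e/\varepsilon)}T .
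\end{equation}
In particular, the tests {\rm $\1_{\{\delta_T>c_\varepsilon\}}$} and
{\rm $\1_{\{\bar\delta_T>c_\varepsilon\}}$} satisfy \eqref{r2}. They have the property
\eqref{goal}, uniformly on $\KK$, whenever $\ln(1/\varepsilon_T)=o(T)$.
\end{theorem}
{\bf Proof.} We have $\int e^{c\|w\|^2}\dd\Wb\le C$. Jensen's inequality for the measure
$\Wb(\cdot\,|\,A)$ gives
$$
\int_A\|w\|^2\,\dd\Wb\le C\varepsilon\ln(e/\varepsilon).
$$
Also $\Wb(\|w\|\ge\rho\sqrt T)\le Ce^{-cT}$. If the constant $c$ in the present statement is
small enough, then all exponentially small terms are at most $C\varepsilon/T$. Let
${\cal D}$ be the derivative of $D_\vartheta$ at $0$, so that
$D_\vartheta(v)=1+{\cal D}v+O(\|v\|^2)$. Then \eqref{main} yields
\begin{equation}
\label{exp}
\frac{\Pb_\vartheta(V_T\in A)}\varepsilon=1+\frac1{\varepsilon\sqrt T}
\int_{A\cap\{\|w\|<\rho\sqrt T\}}{\cal D}w\;\Wb(\dd w)+O\Big(\frac{\ln(e/\varepsilon)}T\Big).
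\end{equation}
The Cauchy-Schwarz inequality gives \eqref{r1}. If $A=-A$, the integral vanishes, and
we get \eqref{r2}. The critical regions of the two tests are symmetric, and by
Brownian scaling they have Wiener measure $\varepsilon$. \hfill$\square$

\medskip
It remains to study the power.

\begin{theorem}
\label{T3}
Let the family $S(\theta,\cdot)$ satisfy ${\cal A}$ and ${\cal R}$.

{\rm (a)} Let \eqref{sde} be positive recurrent, with a locally bounded trend
$\sigma^2b_*$ and invariant density $p_*/\sigma^2$. Put
$$
K(x)=\min_{\theta\in\bar\Theta}\ \frac12\int_\alpha^x(b_*-b_\theta)^2p_*\,\dd y .
$$
If $K(\beta)>0$, then $\Pb(\delta_T>c_*T)\to1$ for some $c_*>0$. So the test based on
$\delta_T$ is consistent along any sequence of levels $e^{-o(T)}$. If the minimizer is
unique for each $x\in[\gamma,\beta]$, then $V_T/\sqrt T$ converges in probability to a
function $v_*$ with $\frac12\int_I(v_*')^2\dd x=K(\beta)$.

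{\rm (b)} Let the trend be $S(\vartheta,x)+T^{-1/2}\sigma(x)^2h(x)$, where $\vartheta\in\Theta$ and
$h$ is a bounded Borel function with compact support. Then
$V_T\Longrightarrow w+v_h$ in $\CC_0$, where $v_h$ is deterministic and
$$
\int_I(v_h')^2\,\dd x=\min_{k\in\RR^d}\int_I\big(h-k^*\dot b_\vartheta\big)^2p\,\dd x .
$$
\end{theorem}
{\bf Proof.} (a) The second part of the proof of Lemma \ref{L1}, with the law of large
numbers in place of Chernoff's bound, shows that $\|\Lambda_T/T-p_*\|\to0$ in
probability. As in \eqref{KL}, $\ell_T(\theta,x)/T$ converges uniformly to
$-\frac12\int_\alpha^x(b_*-b_\theta)^2p_*$ plus a function of $x$. Moreover,
\begin{equation}
\label{alt}
\frac{V_T(x)}{\sqrt T}=\int_\alpha^x\big(b_*(y)-b(\vartheta_T(y),y)\big)\sqrt{p_*(y)}\,\dd y+o(1).
\end{equation}

Suppose that the first assertion is false. Then there is a sequence of outcomes
along which $\Lambda_T/T\to p_*$, $\delta_T/T\to0$ and
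$\tilde\vartheta_T\to\theta_0\in\bar\Theta$. By \eqref{alt}, $b(\vartheta_T(\cdot),\cdot)\to b_*$
weakly in $L_2(I)$. Hence the function $j=b_*-b_{\theta_0}$ vanishes a.e. on
$[\alpha,\gamma]$. For $x\ge\gamma$, any limit point $\theta$ of $\vartheta_T(x)$ is a minimizer in
$K(x)$. Comparing it with $\theta_0$, we get
$$
c\,|\theta-\theta_0|^2\le\int_\alpha^x(b_\theta-b_{\theta_0})^2p_*
\le2\int_\gamma^xj\,(b_\theta-b_{\theta_0})\,p_*\le C|\theta-\theta_0|\int_\gamma^x|j| .
$$
Thus $\limsup|b(\vartheta_T(x),x)-b(\theta_0,x)|\le C\int_\gamma^x|j|$. The weak convergence
and Fatou's lemma give $|j(x)|\le C\int_\gamma^x|j|$ a.e. By Gronwall's lemma $j=0$
a.e. on $I$, which contradicts $K(\beta)>0$. The consistency follows because
$c_\varepsilon\le C\ln(e/\varepsilon)$.

Now let the minimizer $\theta_*(x)$ be unique. Then $\vartheta_T(x)\to\theta_*(x\vee\gamma)$ in
probability, and \eqref{alt} gives the limit $v_*$ with
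$$
v_*'(x)=\big(b_*(x)-b(\theta_*(x\vee\gamma),x)\big)\sqrt{p_*(x)} .
$$
Clearly $\frac12\int_\alpha^\gamma(v_*')^2=K(\gamma)$. The function $K$ is Lipschitz, and for
$x>\gamma$ we have $K(y)\le\frac12\int_\alpha^y(b_*-b_{\theta_*(x)})^2p_*$, with equality at
$y=x$. So $K'(x)=\frac12v_*'(x)^2$ at every Lebesgue point $x\in(\gamma,\beta)$ of $b_*$
where $K$ is differentiable. Integration proves (a).

(b) Let $Y=\sqrt{\Lambda_T}$ and $B_T(x)=Y(x)-Y(\alpha)-\int_\alpha^xb_\vartheta Y\dd y$. Apply
Lemma \ref{L1} and Theorem \ref{T2} to the true trend, regarded as a simple
hypothesis. By the remark after Theorem \ref{T1}, the constants do not depend on
$T$. We obtain $Y/\sqrt T\to\sqrt p$ and
$$
B_T\Longrightarrow B=w+\int_\alpha^{\,\cdot}h\sqrt p\,\dd y .
$$
Further, $Y/\sqrt p=\kappa_T+\int_\alpha^{\,\cdot}p^{-1/2}\dd B_T$ with $\kappa_T/\sqrt T\to1$. The
integrals with respect to $B_T$ are defined by parts. The maximizer $\hat\theta(x,z)$
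does not change when $z$ is multiplied by a constant, and its derivative at $z=1$ in
the direction $k$ is $N(x)^{-1}\int_\alpha^x\dot b_\vartheta\,p\,\dd k$. Therefore, uniformly in
$x\ge\gamma$,
$$
\sqrt T\big(\vartheta_T(x)-\vartheta\big)=N(x)^{-1}\int_\alpha^x\dot b_\vartheta\sqrt p\,\dd B_T+o(1).
$$
By the expression for $\pi_T$ in Step 2, $\sqrt T(\tilde\vartheta_T-\vartheta_T(\gamma))$
converges to an independent vector $\chi\sim{\cal N}(0,N(\gamma)^{-1})$. So $V_T$ converges
in distribution to
\begin{equation}
\label{lin}
B(x)-\int_\alpha^x\sqrt p\;\dot b_\vartheta^*\Big(N(y\vee\gamma)^{-1}
\int_\alpha^{y\vee\gamma}\dot b_\vartheta\sqrt p\,\dd B+\chi\,\1_{\{y<\gamma\}}\Big)\dd y .
\end{equation}
For $h=0$ this is a Wiener process, by Theorem \ref{T2}. By linearity, in general it
is a Wiener process plus a function $v_h$ with
$v_h'=(h-k(x\vee\gamma)^*\dot b_\vartheta)\sqrt p$, where $k(x)$ minimizes
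$\int_\alpha^x(h-k^*\dot b_\vartheta)^2p$. The last argument of part (a) gives the value of
$\int_I(v_h')^2$. \hfill$\square$

\medskip
{\bf Example 1.} {\it Simple hypothesis.} Here $\partial_rM=2\int z\,\dd\mu$, and \eqref{D}
becomes
$$
D(v)=\frac{\int z\,\dd\mu}{\sqrt{z(\alpha)z(\beta)}},\qquad
z=r+\int_\alpha^{\,\cdot}\frac{\dd v}{\sqrt p},\qquad\int z^2\dd\mu=1 .
$$
A perturbation $k$ of $z=1$ with $\int k\,\dd\mu=0$ changes $D$, to first order, by
$-(k(\alpha)+k(\beta))/2$. Thus ${\cal D}\ne0$. Take $A=\{w:{\cal D}w>x\}$ in \eqref{exp}. For
$e^{-c_1T}\le\varepsilon\le1/2$, with $c_1$ small and $T$ large, the relative error is at
least $c\sqrt{\ln(e/\varepsilon)/T}$. So neither the order in \eqref{r1} nor, for general
critical regions, the range $\ln(1/\varepsilon_T)=o(T)$ can be improved for $V_T$.

\medskip
{\bf Example 2.} {\it Ornstein-Uhlenbeck process.} Let
$\dd X_t=-\vartheta X_t\,\dd t+\dd W_t$, with $\Theta=(\theta_1,\theta_2)$ and $\theta_1>0$. The
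conditions hold for any $\gamma$ if $I$ is large enough. For $x\ge\gamma$, the estimator
$\vartheta_T(x)$ is the point of $\bar\Theta$ nearest to
$$
\frac{\int_\alpha^x\Lambda_T\,\dd y-x\Lambda_T(x)+\alpha\Lambda_T(\alpha)}
{2\int_\alpha^xy^2\Lambda_T\,\dd y},
$$
and $\dd V_T(x)=\dd\sqrt{\Lambda_T(x)}+\vartheta_T(x)\,x\sqrt{\Lambda_T(x)}\,\dd x$. The statistic
$\bar\delta_T$ is computed from the empirical density by ordinary integrals.

\section{Discussion}

The linearization \eqref{lin} explains the link with \cite{KK} and \cite{Kh81}. On
$[\gamma,\beta]$ it is their martingale transformation, with the direction of scanning
reversed. Our process differs from it in terms of higher order: it uses the square
root of the empirical density, and the exact running maximizer instead of a linear
correction. These changes produce the exact cancellation in \eqref{change}.

The quantity $K(\beta)$ is the part of the Kullback-Leibler rate which comes from $I$,
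minimized over the hypothesis. In view of Theorem \ref{T3}, $V_T$ may be regarded as
an infinite dimensional signed root of the likelihood ratio. In finite dimension
such roots are known to be unusually close to normal \cite{BN}.

The remainder in \eqref{main} cannot be removed. With probability at least $e^{-CT}$
the process stays in an interval disjoint from $I$, and then $V_T\equiv0$.

On a fixed interval the test does not see alternatives which agree there with the
hypothesis. For a given sequence of levels this can be repaired. Suppose that
${\cal R}$ holds with $\gamma=\beta=-\alpha=n$ for all large $n$, and that
$\ln(e/\varepsilon_T)=o(T)$. Let $n=n_T\to\infty$ slowly enough. By Theorem \ref{T2} and a
diagonal argument, the test based on $\delta_T$ satisfies \eqref{goal} uniformly on
compact sets, and we may also require $n_T^2\ln(e/\varepsilon_T)=o(T)$.

Now take a positive recurrent alternative as in Theorem \ref{T3}, with $b_*$ not equal
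a.e. to any $b_\theta$, $\theta\in\bar\Theta$. By compactness, the same is true on some
fixed interval. On that interval $V_T/\sqrt T$ stays at a positive $L_2$ distance from
the constants, with probability tending to one and whatever the value of
$\tilde\vartheta_T$. Hence $\delta_T\ge c_*T/n_T^2$, and this randomized test is consistent
against all such alternatives.

We have not determined how fast $n_T$ may grow, and the constants in our theorems are
not explicit. The condition $m_0>1/2$ is used only to solve the renewal equation
\eqref{ren} by contraction. The scalar structure, in contrast, is essential to the
proof through (RK). We do not know whether Theorem \ref{T1} has an analogue for
multidimensional diffusions.

\end{document}
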